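# Multiply Robust Learning of Individualized Treatment Rules from Censored Data at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Summary

An individualized treatment rule uses a patient's covariates to select the treatment expected to prolong survival. With censored outcomes, doubly robust learning is consistent if one of two working models is correct, but its risk bound inherits the error of estimating that model. We construct outcome weights that avoid this loss. They combine $K$ working models for the survival or censoring time, and it suffices that one of them, not identified in advance, is correct. If that model has entropy exponent $p$, and the treatment contrast has margin exponent $\alpha$ and geometric noise exponent $q$, the expected survival lost by the estimated rule is at most of order

$$
n^{-(1+\alpha)/[\alpha+\max\{p,\;2+(1+\alpha)/q\}]}+n^{-1}\log K .
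$$

We prove that this is the minimax rate for least favourable working models, and determine the additional cost when every model is misspecified.

**Keywords:** Censored data; Defensive forecasting; Individualized treatment rule; Minimax rate; Multiple robustness; Support vector machine.

## 1. Introduction

The better of two treatments often differs between patients. A rule for choosing between them is judged by its regret, the expected outcome lost relative to the best rule. Outcome weighted learning (Zhao et al., 2012) estimates a rule by weighted classification. Without censoring, Gaussian kernels give regret $n^{-q/(2q+1)}$ under a geometric noise condition with exponent $q$ (Wang, 2026). In ordinary classification, a margin condition yields faster rates (Steinwart & Christmann, 2008, Ch. 8; Hamm & Steinwart, 2021).

For censored outcomes, Zhao et al. (2015) fit a survival model and a censoring model and form doubly robust weights. If one model is correct and both fits approach their limits at rate $n^{-\gamma}$, the regret rate derived from their Theorem 1 is at best $n^{-2q\gamma/(2q+1)}$. A flexible model is more likely to be correct, but it has a small $\gamma$. Estimation errors also enter the bounds of Cui et al. (2017) for tree-based imputation. In the bounds of Athey & Wager (2021) and Bonvini et al. (2023) for confounded data they enter as a product, which is of first order when one model is wrong.

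More is known for scalar parameters. Han & Wang (2013) obtain consistency if any one of a fixed number of parametric models is correct. Balancing over a function class can remove first-order estimation error (Hirshberg & Wager, 2021). The results closest to ours are those of Gu et al. (2026) and Gu (2026), who show that, for partially linear models and related functionals, the stochastic error of a general nuisance class need enter only through its square; see also Hu & Simchi-Levi (2026). The optimal estimator of Gu (2026, §2) must be told which nuisance function is better approximated. These scalar bounds contain a term $n^{-1/2}$, whereas regret can be much smaller, and their nuisance parameters are regression functions rather than survival curves.

We strengthen Theorem 1 of Zhao et al. (2015) in three ways. Two working models are replaced by any number $K$, at cost $n^{-1}\log K$. The estimation error is replaced by a smaller term that depends only on the entropy of the correct model. Finally, the bound adapts to the margin, and every term in the resulting rate has a matching lower bound.

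Our weights use a separate pair of survival and censoring curves for each subject, chosen by defensive forecasting. This technique for passing statistical tests without knowing the true distribution is due to Foster & Vohra (1998), Sandroni (2003) and Vovk & Shafer (2005). Kim et al. (2022) use a related idea to make one predictor valid for a whole class of propensity scores. We observe that double robustness supplies tests of the required kind for both types of working model at once.

## 2. Methodology

### 2·1. Value function and working models

Scale time so that the study ends at 1, and let $T\in[0,1]$ be the survival time truncated there. The covariate $X$ lies in $\mathcal X\subset[0,1]^d$, and treatment $A\in\{-1,1\}$ is randomized with known probabilities $\pi(a;x)$. The censoring time $C$ is independent of $T$ given $(A,X)$. We observe $n\ge3$ independent copies of $(X,A,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$. Write

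$$
S^*(t\mid a,x)=\mathrm{pr}(T\ge t\mid a,x),\qquad G^*(t\mid a,x)=\mathrm{pr}(C\ge t\mid a,x),\qquad \mu(a,x)=E(T\mid a,x).
$$

A decision function $f$ has value $V(f)=E[\mu\{\operatorname{sign}f(X),X\}]$, with $\operatorname{sign}0=1$. The value is maximized by $f^*(x)=\mu(1,x)-\mu(-1,x)$.

Let $\eta>0$ be the known positivity constant in Assumption 1 below. A *working model* is a set of measurable curves $M(t\mid a,x)\in[\eta,1]$, offered either for $S^*$ or for $G^*$, that is totally bounded in the supremum norm over $(t,a,x)$. Each curve equals 1 at $t=0$, is nonincreasing, and is uniformly continuous in $t$, uniformly over $(a,x)$. The analyst supplies models $\mathcal M_1,\dots,\mathcal M_K$.

Put $L=\lceil\log_2n\rceil$. For $0\le\ell\le L$, let $\mathcal N_{k\ell}\subset\mathcal M_k$ be a smallest $2^{-\ell}$-net. For $M\in\mathcal N_{k\ell}$, let $M^-$ be a nearest point of $\mathcal N_{k,\ell-1}$, with $M^-=M$ if $\ell=0$. Choose $N\ge n$ so large that each net point decreases by at most $1/n$ between consecutive times $t_j=j/N$. Every working curve then decreases by at most $3/n$ between these times.

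### 2·2. Doubly robust pseudo-outcomes

Let $J=\lfloor NY\rfloor$ and $O=(J,\Delta)$. Define $U_j=I(J\ge j)$ and, for $j<N$, $U_j'=U_j-I(J=j,\Delta=1)$. Let $\mathcal S$ be the set of sequences $1=s_0\ge\dots\ge s_N\ge\eta$. At a given $(a,x)$, we identify a curve with its values on the grid. For any sequence, write

$$
|s|_\infty=\max_j|s_j|,\qquad |s|_v=\sum_j|s_{j+1}-s_j|,\qquad \psi(s)=N^{-1}\sum_{j=1}^Ns_j .
$$

Let $\mathcal Q$ be the convex polytope of laws $Q$ of $O$ with $Q(J=N)\ge\eta$. Each $Q\in\mathcal Q$ has Kaplan–Meier curves $S^Q,G^Q\in\mathcal S$, determined recursively by

$$
E_QU_j=S^Q_jG^Q_j,\qquad E_QU'_j=S^Q_{j+1}G^Q_j .
$$

For $s,g\in\mathcal S$, define the residual processes

$$
e^T_m(O;s)=\sum_{j<m}\Big(\frac{U'_j}{s_{j+1}}-\frac{U_j}{s_j}\Big),\qquad
e^C_m(O;g)=\sum_{j<m}\Big(\frac{U_{j+1}}{g_{j+1}}-\frac{U'_j}{g_j}\Big),
$$

and the discrete form of the augmented pseudo-outcome of van der Laan & Robins (2003),

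$$
R(O;s,g)=\frac1N\sum_{m=1}^Ns_m\bigg\{1+\sum_{j<m}\frac1{g_j}\Big(\frac{U'_j}{s_{j+1}}-\frac{U_j}{s_j}\Big)\bigg\}.
$$

The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors. All proofs are in the Appendix.

**Lemma 1.** *For $Q\in\mathcal Q$ and $s,s',g,g'\in\mathcal S$, the following hold with constants depending only on $\eta$.*

*(a) $|R(O;s,g)|\le3\eta^{-2}$ and $|R(O;s,g)-R(O;s',g')|\lesssim|s-s'|_\infty+|g-g'|_\infty$.*

*(b) $|E_QR(O;s,g)-\psi(S^Q)|\lesssim\min\{|s-S^Q|_v\,|g-G^Q|_\infty,\ |s-S^Q|_\infty\,|g-G^Q|_v\}$.*

*(c) Both residual processes are bounded by $1/\eta$, and*

$$
\max_m|E_Qe^T_m(O;s)|\asymp|s-S^Q|_\infty,\qquad \max_m|E_Qe^C_m(O;g)|\asymp|g-G^Q|_\infty .
$$

### 2·3. Outcome weighted learning with forecast weights

Let $\mathcal F$ be a class of decision functions with penalty $\lambda_n\|f\|^2$, where $\lambda_n\ge0$. Write $\bar f$ for $f$ clipped to $[-1,1]$. Let $\mathcal F_0$ be a finite set of $[-1,1]$-valued functions that approximates each $\bar f$, $f\in\mathcal F$, uniformly within $1/n$. Put $v_n=\log|\mathcal F_0|$, and let $\mathcal H$ consist of the functions

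$$
h(a,x)=\frac{\eta\,a\{f_1(x)-f_2(x)\}}{2\pi(a;x)}\qquad(f_1,f_2\in\mathcal F_0).\tag{1}
$$

Under Assumption 1, $|h|\le1$.

A *forecast* is a law $Q\in\mathcal Q$. Write $R(O;Q)=R(O;S^Q,G^Q)$. For a working curve $M$, let $R(O;Q,M)$ be $R(O;M,G^Q)$ or $R(O;S^Q,M)$, according as $M$ is offered for survival or censoring. Let $e_m(O;M)$ be the corresponding residual, and set

$$
D_M(Q)=\max_m|E_Qe_m(O;M)| .
$$

Let $e(O;Q,M)$ be the first of the functions $\pm e_m(O;M)$ whose mean under $Q$ is $D_M(Q)$. For every $k$, $\ell$, $M\in\mathcal N_{k\ell}$ and $h\in\mathcal H$, define three *tests*, which are functions of $(O,Q,a,x)$:

$$
\begin{aligned}
z^{(1)}&=c_\eta\,h\,\{R(O;Q)-R(O;Q,M)\},\\
z^{(2)}&=c_\eta\,2^{\ell}h\,\{R(O;Q,M^-)-R(O;Q,M)\},\\
z^{(3)}&=c_\eta\,|h|\,D_M(Q)\{D_M(Q)-e(O;Q,M)\}.
\end{aligned}
$$

By Lemma 1, $c_\eta>0$ can be chosen, depending only on $\eta$, so that all tests are bounded by 1. Every test has mean zero when $O\sim Q$, whether or not $M$ is correct. The first two tests allow a forecast curve to be exchanged for a working curve. The third keeps the forecasts near a correct curve, which makes the exchange cheap.

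Pair each test $z$ with each stake $\xi\in\{\pm2^{-1},\dots,\pm2^{-L}\}$, and give the pair the prior mass

$$
\Pi(z,\xi)=\{6L(L+1)K\,|\mathcal N_{k\ell}|\,|\mathcal H|\}^{-1}.
$$

These masses sum to 1. Fix a finite $1/n$-net $\mathcal Q_0\subset\mathcal Q$ in the $\ell_1$ norm. Steps 1–3 are carried out for $i=1,\dots,n$ in turn.

*Step 1.* Give $(z,\xi)$ weight proportional to $\Pi(z,\xi)\prod_{i'<i}(1+\xi z_{i'})$, where $z_{i'}=z(O_{i'},Q_{i'},A_{i'},X_{i'})$. Let $Z_i(O;Q)$ be the weighted average of $\xi z(O,Q,A_i,X_i)$.

*Step 2.* Find a distribution $\nu_i$ on $\mathcal Q_0$ such that

$$
\max_{Q'\in\mathcal Q}\ \sum_{Q\in\mathcal Q_0}\nu_i(Q)\,E_{Q'}Z_i(O;Q)\le1/n.\tag{2}
$$

Draw $Q_i$ from $\nu_i$, using fresh randomness.

*Step 3.* Compute the nonnegative weight $W_i=R(O_i;Q_i)+3\eta^{-2}$.

*Step 4.* With $\phi(t)=\max(1-t,0)$, let $\hat f$ be a measurable minimizer over $\mathcal F$ of

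$$
\frac1n\sum_{i=1}^nW_i\,\frac{\phi\{A_if(X_i)\}}{\pi(A_i;X_i)}+\lambda_n\|f\|^2.\tag{3}
$$

Step 2 is always feasible. Given $Q'$, the nearest $Q\in\mathcal Q_0$ has $E_{Q'}Z_i(O;Q)\le1/(2n)$, since $E_QZ_i(O;Q)=0$ and $|Z_i|\le1/2$. Von Neumann's minimax theorem then gives (2) with $1/(2n)$ on the right. For a measurable choice, take the first rational probability vector satisfying (2) in a fixed enumeration.

## 3. Theoretical Results

For a working curve $M$, consider its error $M-S^*$ or $M-G^*$ as a function of $t\in[0,1]$. Let $\delta_M(a,x)$ be its supremum norm and $\rho_M(a,x)$ its total variation. Then $\delta_M\le1$ and $\delta_M\le\rho_M\le2$. We write $\|\cdot\|_r$ for the $L_r$ norm under the law of $(A,X)$.

A model has *complexity* $(B,p)$, where $B\ge1$ and $p>2$, if it contains an $\varepsilon$-net of log-cardinality at most $B\varepsilon^{-p}$ for every $0<\varepsilon\le1$. Cox models with bounded coefficients and baseline hazards, truncated below at $\eta$, qualify for every $p>2$. So do Hölder balls of order at least $(d+1)/2$ in $(t,x)$. A smaller order $s$ gives $p=(d+1)/s$.

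Let $\Gamma(x)$ be the distance from $x$ to $\{x'\in\mathcal X:f^*(x')f^*(x)<0\}$, taken to be infinite if this set is empty.

*Assumption 1.* For all $(a,x)$, $\pi(a;x)\ge\eta$ and $S^*(1\mid a,x)G^*(1\mid a,x)\ge\eta$.

*Assumption 2.* For some $\alpha\ge0$ and all $t>0$, $\mathrm{pr}\{|f^*(X)|\le t\}\le c_0t^\alpha$.

*Assumption 3.* For some $q>0$ and all $t>0$, $E[|f^*(X)|\exp\{-\Gamma(X)^2/t\}]\le c_1t^{qd/2}$.

Under Assumption 1, every type of patient has some chance of remaining under observation until the study ends. Assumption 2 is the margin condition of Tsybakov (2004), and is vacuous for $\alpha=0$, $c_0=1$. Assumption 3 is the geometric noise condition of Steinwart & Scovel (2007), also used by Zhao et al. (2015). We need it only to bound the approximation error

$$
a_n=\inf_{f\in\mathcal F,\ \sup|f|\le1}\{\mathcal E(f)+\lambda_n\|f\|^2\},\qquad \mathcal E(f)=E\{|f^*(X)|-f(X)f^*(X)\}.
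$$

For $|f|\le1$, $\mathcal E(f)$ is the excess hinge risk.

Let $E_i$ denote expectation given the first $i-1$ subjects, their forecasts, and $(A_i,X_i,Q_i)$. Put $\bar R_i=E_iR(O_i;Q_i)$, and let $\mathbb P_n$ denote the average over $i$. The next lemma controls the average bias of the weights in every direction relevant to (3).

**Lemma 2.** *Under Assumption 1, for each $b>0$, the following holds with probability at least $1-2e^{-b}$. For all $h\in\mathcal H$, all $\varepsilon\in[1/n,1]$ and all $M$ in a model of complexity $(B,p)$,*

$$
|\mathbb P_n\{h(\bar R-\mu)\}|\lesssim\Lambda+\mathbb P_n(|h|\delta_M),\tag{4}
$$

*where*

$$
\Lambda=\varepsilon\,\mathbb P_n|h|+\frac{B\varepsilon^{1-p}}n+\bar u,\qquad \bar u=\frac{\log(nK|\mathcal H|)+b}{n}.
$$

*If $M$ and $M'$ belong to models of opposite types, both of complexity $(B,p)$, the last term in (4) may be replaced by $\{\mathbb P_n(|h|\rho_M^2)\,\mathbb P_n(|h|\rho_{M'}^2)\}^{1/2}$. The constants depend only on $(\eta,p)$.*

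Our main result follows from this bound.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1\le r\le\infty$ and $\beta\ge0$. Suppose that either*

*(i) some model of complexity $(B,p)$ has a member $M$ with $\|\delta_M\|_r\le\beta$; or*

*(ii) a survival model and a censoring model, both of complexity $(B,p)$, have members $M$ and $M'$ with $\|\rho_M\|_{2r}\|\rho_{M'}\|_{2r}\le\beta$.*

*Then, for each $b>0$, with probability at least $1-4e^{-b}$,*

$$
V(f^*)-V(\hat f)\lesssim a_n+\Big(\frac{v_n+\log n+b}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}+\frac{\log K}{n}+\Big(\frac Bn\Big)^{\frac{1+\alpha}{p+\alpha}}+\beta^{\frac{1+\alpha}{1+\alpha/r}}.\tag{5}
$$

*The constant depends only on $(\eta,\alpha,c_0,p)$.*

The first two terms in (5) would be present without censoring. The remaining three are the costs of the number of models, the size of the relevant models, and misspecification. If any one model is correct, (i) holds with $\beta=0$. The sizes of the other models are then irrelevant, and the other true curve need not be smooth in time or in the covariates. The procedure does not use $(B,p,r,\beta,\alpha)$ or the identity of the correct model.

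We consider two choices of $\mathcal F$. The *Gaussian rule* minimizes (3), with $\lambda_n=1/n$, over the reproducing kernel Hilbert space of $\exp(-\sigma^2\|x-x'\|^2)$. Apart from its weights, it is the support vector machine of Zhao et al. (2015).

The *histogram rule* runs Steps 1–4 on half the sample for each $\sigma\in\{1,2,4,\dots,2^L\}$. Here $\lambda_n=0$, and $\mathcal F$ consists of the $\{-1,1\}$-valued functions that are constant on the $\sigma^d$ cubes of side $1/\sigma$. It then runs Steps 1–4 on the other half, with $\mathcal F$ equal to the $L+1$ rules just obtained.

Define $p_0=2+(1+\alpha)/q$ and

$$
\mathfrak r_n=n^{-\frac{1+\alpha}{p_0+\alpha}}+\frac{\log K}{n}+\Big(\frac Bn\Big)^{\frac{1+\alpha}{p+\alpha}}+\beta^{\frac{1+\alpha}{1+\alpha/r}}.\tag{6}
$$

**Corollary 1.** *Let $n\ge6$, and let the conditions of Theorem 1 and Assumption 3 hold. The histogram rule satisfies $E\{V(f^*)-V(\hat f)\}\lesssim\min(1,\mathfrak r_n)$. With $\sigma$ chosen according to $(n,q,\alpha,d)$, so does the Gaussian rule, after $n$ is replaced by $n/(\log n)^{d+1}$ in the first term of (6). The constants do not depend on $(n,K,B,r,\beta)$.*

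**Theorem 2.** *Let $\pi=1/2$, $\eta\le1/8$ and $c_0\ge16^\alpha$, and let $c_1$ exceed a constant depending only on $(q,d)$. For every $(n,K,B,p,r,\beta)$, there are $K$ working models of complexity $(B,p)$ such that*

$$
\inf_{\hat f}\ \sup_P\ E_P\{V(f^*)-V(\hat f)\}\ \ge\ c\min(1,\mathfrak r_n).
$$

*The infimum is over all estimators, possibly randomized. The supremum is over laws satisfying Assumptions 1–3 and (i), and $c>0$ depends only on $(\alpha,q)$. If $K\ge2$, the same holds with (ii) in place of (i).*

*Remark 1.* The first term of (6) has the exponent known from classification without censoring. Suppose that $B$ is fixed and one model is correct. This rate is attainable for all such collections of models if and only if

$$
p\le2+(1+\alpha)/q\qquad\text{and}\qquad\log K=O\{n^{(p_0-1)/(p_0+\alpha)}\}.
$$

The correct model may therefore have a divergent entropy integral, and the number of incorrect models may be exponential in a power of $n$.

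*Remark 2.* A model whose entropy exponent is exactly $p$ is typically estimable at rate $n^{-\gamma}$ with $\gamma=1/(2+p)$ (Yang & Barron, 1999). The regret exponent of Zhao et al. (2015) is then at most $2q/\{(2q+1)(2+p)\}$. Even at $\alpha=0$, ours is $1/\max(p,2+1/q)$, which is strictly larger for all $p$ and $q$. For $p$ near 2 and large $q$, the earlier exponent approaches at most $1/4$. Ours approaches $1/2$ when $\alpha=0$ and $2/3$ when $\alpha=1$.

*Remark 3.* A curve fitted on an independent sample, and meeting the conditions of §2·1, can be added as a model with one member. If $\|\delta_M\|_1=O_p(n^{-\gamma})$, it contributes $O_p(n^{-\gamma})$ to (5), in place of the term $O_p(n^{-\gamma}\lambda_n^{-1/2})$ of Zhao et al. (2015). A uniform error of that size contributes $O_p\{n^{-\gamma(1+\alpha)}\}$. Fits of the incorrect models need not converge.

## 4. Discussion

The results concern statistical accuracy. The number of tests is generally exponential, and we do not claim that the weights can be computed in polynomial time. Theorem 2 uses least favourable models, which may depend on $n$. Particular models with more structure may permit faster rates.

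Assumption 1 bounds both true curves away from zero, whereas the formal positivity condition of Zhao et al. (2015) involves only the censoring curve. We use the stronger condition to obtain a convex forecast set on which the pseudo-outcomes are bounded. When both of their models are wrong, their bound contains the exact bias of the limiting fits. That bias can be small through cancellation, which our distance $\beta$ does not capture.

It would be useful to replace supremum-norm entropy by the local Rademacher complexity used by Gu (2026), and to extend the construction to multistage treatment decisions.

## Appendix

### Proof of Lemma 1

For sequences $x$ and $y$ with $y_0=0$, summation by parts gives

$$
\Big|\sum_{j<m}x_j(y_{j+1}-y_j)\Big|\le(|x|_\infty+|x|_v)\,|y|_\infty.\tag{A1}
$$

For $m\le J$ we have $e^T_m=1/s_m-1$ and $e^C_m=1/g_m-1$. For $m>J$, the pair $(e^T_m,e^C_m)$ equals $(-1,\,1/g_J-1)$ if $\Delta=1$ and $(1/s_{J+1}-1,\,-1)$ if $\Delta=0$. Hence both residuals are bounded by $1/\eta$, and

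$$
|e^T|_v\le2/\eta,\qquad |e^T(O;s)-e^T(O;s')|_\infty\le\eta^{-2}|s-s'|_\infty .
$$

The inner sum in $R$ is $\sum_{j<m}g_j^{-1}(e^T_{j+1}-e^T_j)$. The first inequality gives the bound on $R$ and its Lipschitz property in $g$. The second, together with (A1), gives the Lipschitz property in $s$. This proves (a).

Put $y_j=S^Q_j/s_j-1$ and $x_j=G^Q_j/g_j-1$. Since $1/s$ is monotone and bounded and $y_0=0$, we have $|y|_\infty\asymp|s-S^Q|_\infty$ and $|y|_v\lesssim|s-S^Q|_v$. The analogous relations hold for $x$. Now

$$
E_Q(U'_j/s_{j+1}-U_j/s_j)=G^Q_j(y_{j+1}-y_j),
$$

so the $m$th summand of $R$ has mean $S^Q_m+s_m\sum_{j<m}x_j(y_{j+1}-y_j)$. The last sum is bounded in absolute value by $|x|_\infty|y|_v$ and, by (A1), by $2|x|_v|y|_\infty$. This proves (b).

Finally, $\bar e_m=E_Qe^T_m$ satisfies

$$
\bar e_m=\sum_{j<m}G^Q_j(y_{j+1}-y_j),\qquad y_m=\sum_{j<m}(\bar e_{j+1}-\bar e_j)/G^Q_j .
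$$

Two applications of (A1) give $|\bar e|_\infty\asymp|y|_\infty$. The same argument applies to $E_Qe^C_m=\sum_{j<m}S^Q_{j+1}(x_{j+1}-x_j)$, proving (c). ∎

### Proof of Lemma 2

*All tests are passed.* Let $Q^*_i$ be the law of $O_i$ given $(A_i,X_i)$. It is also the law of $O_i$ under $E_i$, and it belongs to $\mathcal Q$ by Assumption 1. For a test $z$, put $\zeta_i=\max_o|z(o,Q_i,A_i,X_i)|$. Inequality (2) with $Q'=Q_i^*$, and Hoeffding's lemma, give respectively

$$
E\sum_{z,\xi}\Pi(z,\xi)\prod_i(1+\xi z_i)\le(1+1/n)^n\le e,
$$

$$
E\sum_{z,\xi}\Pi(z,\xi)\exp\Big\{\xi\sum_i(E_iz_i-z_i)-\frac{\xi^2}2\sum_i\zeta_i^2\Big\}\le1 .
$$

Apply Markov's inequality to both sums, and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. With probability at least $1-2e^{-b}$, all pairs $(z,\xi)$ satisfy

$$
\xi\sum_iE_iz_i\le\frac32\xi^2\sum_i\zeta_i^2+2\log\frac1{\Pi(z,\xi)}+2b+1 .
$$

For a test at level $\ell$ of a model of complexity $(B,p)$, the last three terms are $O(nu_\ell)$, where $u_\ell=\bar u+B2^{\ell p}/n$. Take $\xi$ of either sign, with $|\xi|$ within a factor of two of $\min\{1/2,(u_\ell/\mathbb P_n\zeta^2)^{1/2}\}$, a number in $[1/n,1/2]$. This yields

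$$
|\mathbb P_nE_iz_i|\lesssim(u_\ell\,\mathbb P_n\zeta^2)^{1/2}+u_\ell.\tag{A2}
$$

The rest of the proof is deterministic on this event.

*Rounding time.* Fix $(a,x)$, and let $\bar S,\bar G$ be the Kaplan–Meier curves of the true conditional law of $O$. The event $U'_j=1$ is the disjoint union of $\{T\ge t_{j+1},C\ge t_j\}$ and $\{t_j\le C<T<t_{j+1}\}$. Therefore

$$
\bar S_j\bar G_j=S^*_jG^*_j,\qquad \bar S_{j+1}\bar G_j=S^*_{j+1}G^*_j+\omega_j,\qquad 0\le\omega_j\le(S^*_j-S^*_{j+1})(G^*_j-G^*_{j+1}).
$$

Put $\omega=\sum_j\omega_j$ and $\theta_j=\bar S_j/S_j^*=G_j^*/\bar G_j$. Then $\theta_0=1$, $\theta_j\le1/\eta$ and $\theta_{j+1}/\theta_j=1+\omega_j/(S^*_{j+1}G^*_j)$, so $|\theta|_v\le\omega/\eta^2$. Since $\bar S-S^*=S^*(\theta-1)$ and $G^*-\bar G=\bar G(\theta-1)$,

$$
|\bar S-S^*|_v+|\bar G-G^*|_v\lesssim\omega,\qquad |\psi(\bar S)-\mu|\lesssim\omega+1/n.\tag{A3}
$$

The true curve approximated by $M$ has grid increments at most $3/n+2\delta_M$, and the increments of the other true curve sum to at most 1. For a pair $(M,M')$ of opposite types, writing the first true curve as $M$ minus its error gives $\omega\le3/n+\rho_M(3/n+2\delta_{M'})$. Thus

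$$
\omega\lesssim1/n+\delta_M,\qquad \omega\lesssim1/n+\rho_M\rho_{M'}.\tag{A4}
$$

*Accuracy of the forecasts.* Let $\ell_1=\lceil\log_2(1/\varepsilon)\rceil$ and $\ell_0=\lceil\ell_1/2\rceil$. Let $M_{\ell_1}$ be a nearest point to $M$ in the net at level $\ell_1$, and put $M_{\ell-1}=M_\ell^-$. Then $M_\ell$ is uniformly within $2^{1-\ell}$ of $M$. Since $p/2\le p-1$, we have $u_{\ell_0}\lesssim\Lambda$.

Write $D_i=D_{M_{\ell_0}}(Q_i)$ and $D_i^*=D_{M_{\ell_0}}(Q^*_i)$. Lemma 1(c), (A3) and (A4) give $D_i^*\lesssim\delta_M+\varepsilon^{1/2}$. The test $z^{(3)}$ for $M_{\ell_0}$ has $\zeta_i\lesssim|h|D_i$ and

$$
E_iz^{(3)}_i\ge c_\eta|h|D_i(D_i-D^*_i)\ge c_\eta|h|(D_i^2-D_i^{*2})/2 .
$$

By (A2),

$$
\mathbb P_n(|h|D^2)\lesssim\mathbb P_n(|h|D^{*2})+\{u_{\ell_0}\mathbb P_n(|h|D^2)\}^{1/2}+u_{\ell_0}.
$$

Solving this quadratic inequality gives

$$
\mathbb P_n\{|h|(D^2+D^{*2})\}\lesssim\mathbb P_n(|h|\delta_M^2)+\Lambda.\tag{A5}
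$$

*Exchanging the forecast curve for $M$.* By Lemma 1(a) and (c), the test $z^{(1)}$ for $M_{\ell_0}$ also has $\zeta_i\lesssim|h|D_i$. By (A2) and (A5), replacing $R(O_i;Q_i)$ by $R(O_i;Q_i,M_{\ell_0})$ changes $\mathbb P_n(h\bar R)$ by at most a constant times $\mathbb P_n(|h|\delta_M^2)+\Lambda$.

The tests $z^{(2)}$ have $\zeta_i\lesssim|h|$. With $w_n=\mathbb P_n|h|$, passing from $M_{\ell_0}$ to $M_{\ell_1}$ therefore costs at most a constant times

$$
\sum_{\ell=\ell_0+1}^{\ell_1}2^{-\ell}\{(w_nu_\ell)^{1/2}+u_\ell\}
\lesssim(\varepsilon w_n\bar u)^{1/2}+\Big(\varepsilon w_n\frac{B\varepsilon^{1-p}}n\Big)^{1/2}+\bar u+\frac{B\varepsilon^{1-p}}n\lesssim\Lambda .
$$

The geometric sums here use $p>2$. Passing from $M_{\ell_1}$ to $M$ costs $O(\varepsilon w_n)$ by Lemma 1(a). Hence

$$
\big|\mathbb P_n[h\{\bar R_i-E_iR(O_i;Q_i,M)\}]\big|\lesssim\mathbb P_n(|h|\delta_M^2)+\Lambda.\tag{A6}
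$$

*Conclusion.* The difference of two members of $\mathcal S$ has variation at most 2. Lemma 1(b), (A3) and (A4) thus give $|E_iR(O_i;Q_i,M)-\mu|\lesssim\delta_M+1/n$. Together with (A6), this proves (4).

For a pair, put $y^2=\mathbb P_n(|h|\rho_M^2)$ and $y'^2=\mathbb P_n(|h|\rho_{M'}^2)$, labelled so that $0\le y\le y'$. Since Lemma 1(b) is symmetric in the two curves, it suffices to treat the case where $M$ is the survival curve. Let $D'_i$ and $D'^*_i$ be the quantities above for $M'$. Lemma 1(c) gives $|G^{Q_i}-\bar G|_\infty\lesssim D_i'+D_i'^*$, so Lemma 1(b), (A3) and (A4) give

$$
|E_iR(O_i;Q_i,M)-\mu|\lesssim\rho_M(D_i'+D_i'^*)+\rho_M\rho_{M'}+1/n .
$$

Combine this with (A6), the Cauchy–Schwarz inequality and (A5) for $M'$. The total is at most a constant times

$$
y^2+\Lambda+y(y'+\Lambda^{1/2})\lesssim yy'+\Lambda .\qquad∎
$$

### Proof of Theorem 1

Put $u=(v_n+\log n+b)/n$. Then $\log|\mathcal H|\le2v_n$ and $\bar u\le2u+n^{-1}\log K$.

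We use the inequality of Freedman (1975): the average of $n$ martingale differences bounded by $c$, with conditional variances at most $s^2$, exceeds $(2s^2x/n)^{1/2}+cx/n$ with probability at most $e^{-x}$.

Every $h\in\mathcal H$ has $Eh=0$. Given the first $i-1$ subjects and forecasts, the variable $h_i(W_i-\bar R_i+\mu_i)$ therefore has mean $E(h\mu)$. It is bounded by a constant times $|h_i|$. By a union bound, with probability at least $1-e^{-b}$,

$$
\mathbb P_n(hW)-\mathbb P_n\{h(\bar R-\mu)\}-E(h\mu)\lesssim(uE|h|)^{1/2}+u\qquad(h\in\mathcal H).\tag{A7}
$$

Likewise, with probability at least $1-e^{-b}$,

$$
\mathbb P_n(|h|\varphi)\lesssim E(|h|\varphi)+u\qquad(h\in\mathcal H),\tag{A8}
$$

for $\varphi\in\{1,\delta_M\}$ in case (i) and $\varphi\in\{1,\rho_M^2,\rho_{M'}^2\}$ in case (ii). We work on these two events and that of Lemma 2.

Take $f\in\mathcal F$ with $|f|\le1$. Let $f_1,f_2\in\mathcal F_0$ approximate the clipped $\hat f$ and $f$, respectively. Define $h$ by (1), and put $w=E|h|$, where the expectation is over a new subject. Then

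$$
w=\eta E|f_1-f_2|,\qquad E(h\mu)=\eta\{\mathcal E(f_2)-\mathcal E(f_1)\}/2 .
$$

The weights are nonnegative and bounded, clipping does not increase the hinge loss, and the loss is linear on $[-1,1]$. The definition of $\hat f$ thus gives $-\mathbb P_n(hW)\lesssim\lambda_n\|f\|^2+1/n$.

Since $|h|\le1$, Hölder's inequality gives $E(|h|\varphi)\le w^{1-1/r}\|\varphi\|_r$. Also $E(|h|\varphi)\le4w$. By (A8), the misspecification term in Lemma 2 is in either case at most a constant times $\beta w^{1-1/r}+(uw)^{1/2}+u$. Lemma 2, (A7) and (A8) now yield

$$
\mathcal E(f_1)-\mathcal E(f_2)\lesssim\lambda_n\|f\|^2+\frac{\log K}n+u+(uw)^{1/2}+\varepsilon w+\frac{B\varepsilon^{1-p}}n+\beta w^{1-1/r}.
$$

Choose

$$
\varepsilon=\max\{u^{1/(2+\alpha)},\ (B/n)^{1/(p+\alpha)},\ \beta^{1/(1+\alpha/r)}\}\ge1/n .
$$

If $\varepsilon>1$, (5) is trivial. Otherwise $u$ and $B\varepsilon^{1-p}/n$ are at most $\varepsilon^{1+\alpha}$, while

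$$
(uw)^{1/2}\le(\varepsilon^{1+\alpha})^{1/2}(\varepsilon w)^{1/2},\qquad \beta w^{1-1/r}\le(\varepsilon^{1+\alpha})^{1/r}(\varepsilon w)^{1-1/r}.
$$

Consequently, for a constant $c$,

$$
\mathcal E(f_1)-\mathcal E(f_2)\le c\,(\lambda_n\|f\|^2+n^{-1}\log K+\varepsilon^{1+\alpha}+\varepsilon w).
$$

For any $t>0$, splitting according to whether $|f^*|>t$ and using Assumption 2 gives

$$
tw\le\mathcal E(f_1)+\mathcal E(f_2)+2c_0t^{1+\alpha}.
$$

Taking $t=2c\varepsilon$ and rearranging, we obtain

$$
\mathcal E(f_1)\lesssim\mathcal E(f_2)+\lambda_n\|f\|^2+n^{-1}\log K+\varepsilon^{1+\alpha}.
$$

Finally, $V(f^*)-V(\hat f)\le\mathcal E(f_1)+1/n$ and $\mathcal E(f_2)\le\mathcal E(f)+1/n$. Taking the infimum over $f$ proves (5). ∎

### Proof of Corollary 1

For histograms, $v_n=\sigma^d\log2$. On a cube where $f^*$ does not take both signs, a constant rule is optimal. On any other cube, $\Gamma\le d^{1/2}/\sigma$ wherever $f^*\ne0$. Assumption 3 with $t=d/\sigma^2$ gives $a_n\lesssim\sigma^{-qd}$.

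One of the candidates has $\sigma^d\asymp n^{(p_0-2)/(p_0+\alpha)}$. For this candidate, integrating (5) over $b$ bounds the expected regret by a constant times $\mathfrak r_n$. The term involving $\log n$ is absorbed because $p_0>2$.

Conditionally on the first half of the sample, the second stage has $v_n\le\log(L+1)$, and its $a_n$ is twice the smallest regret among the candidates. A second application of Theorem 1 proves the first assertion.

For the Gaussian rule with $\sigma\ge1$, comparison with $f=0$ shows that $\|\hat f\|^2\le6n\eta^{-3}$, so we may take $\mathcal F$ to be this ball. By Lemma 4.5 of van der Vaart & van Zanten (2009), the unit ball of the Gaussian space on $[0,1]^d$ has supremum-norm entropy at most $c_d\sigma^d\{\log(1/\varepsilon)\}^{d+1}$ for $\varepsilon<1/2$. Hence $v_n\lesssim\sigma^d(\log n)^{d+1}$.

For the approximation error we adapt the smoothing argument of Steinwart & Scovel (2007). On $[-1,2]^d$, let $F(y)=1$ if $y$ is at least as close to $\{f^*>0\}$ as to $\{f^*<0\}$, and $F(y)=-1$ otherwise. Put $F=0$ elsewhere. Let $f$ be the convolution of $F$ with the density $(2\sigma^2/\pi)^{d/2}\exp(-2\sigma^2\|y\|^2)$, so that $|f|\le1$. The kernel has the $L_2(\mathbb R^d)$ feature map

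$$
x\mapsto(2\sigma)^{d/2}\pi^{-d/4}\exp(-2\sigma^2\|x-\cdot\|^2),
$$

whence $\|f\|^2\le\sigma^d\pi^{-d/2}\int F^2\lesssim\sigma^d$.

If $f^*(x)\ne0$, then $F=\operatorname{sign}f^*(x)$ on the open ball of radius $\min\{\Gamma(x)/2,1\}$ about $x$. The Gaussian tail bound gives

$$
|f(x)-\operatorname{sign}f^*(x)|\lesssim\exp\{-\sigma^2\Gamma(x)^2/4\}+\exp(-\sigma^2).
$$

By Assumption 3, $a_n\lesssim\sigma^{-qd}+\sigma^d/n$. Take $\sigma^d=\max[1,\{n/(\log n)^{d+1}\}^{(p_0-2)/(p_0+\alpha)}]$ and integrate (5). ∎

### Proof of Theorem 2

The models may be chosen according to which term of (6) is largest, so it suffices to treat the terms separately. For the last three we use mixtures in the spirit of Robins et al. (2009), Cai & Guo (2017) and Gu et al. (2026). For the first we use a standard hypercube argument, as in Audibert & Tsybakov (2007).

Given functions $s(a,x)$ and $g(a,x)$, generate $T$ and $C$ conditionally independently as follows. With probability $s$, $T=1$, and otherwise $T$ is uniform on $[1/2,1]$. With probability $g$, $C=2$, and otherwise $C$ is uniform on $[0,1/2]$. Then $\mu=(3+s)/4$. A subject is censored, fails or completes the study with probabilities

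$$
(1-g,\ g-gs,\ gs).\tag{A9}
$$

Given this status, the law of $Y$ does not depend on $(s,g)$.

With probability $1-w$, let $X$ be uniform on $I_1=[3/4,1]^d$. There we set $g=1/2$ and $s=1/2+a/8$, so $f^*=1/16$. The remaining mass lies in $I_0=[0,1/4)^d$. Unless otherwise specified, $s=g=1/2$.

*The mixture.* Let $X$ be uniform on $I_0$ with probability $w$, and let $P_0$ be the resulting law. Let $\chi_j(x)\in\{-1,1\}$ encode the $j$th binary digit of $4x_1$. Given $X\in I_0$, these are independent symmetric signs. Fix $\kappa_T,\kappa_C\in(0,1/8]$ and $w\le(\kappa_T\kappa_C)^\alpha$. For $\varsigma=\pm1$ and $j\le m$, define $P_{\varsigma j}$ by setting, on $I_0$,

$$
g=\tfrac12\{1-\kappa_C\chi_jI(a=1)\},\qquad s=\tfrac12+\varsigma\kappa_T\{\chi_j+\kappa_CI(a=1)\}.
$$

Then $sg\ge1/8$, $f^*=\varsigma\kappa_T\kappa_C/4$ on $I_0$, and $\Gamma\ge1/2$. Assumptions 1–3 follow from the conditions on $w$, $\eta$, $c_0$ and $c_1$.

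In both arms, averaging (A9) over $\chi_j=\pm1$ gives $(1/2,1/4,1/4)$. Thus

$$
dP_{\varsigma j}/dP_0=1+I(X\in I_0)\,\chi_j(X)\,\Psi_\varsigma ,
$$

where $\Psi_\varsigma$ depends only on treatment and status. Nonnegativity for both values of $\chi_j$ forces $|\Psi_\varsigma|\le1$. Under $P_0$, $\Psi_\varsigma$ is independent of $X$ given $X\in I_0$. The product of the ratios for $j$ and $j'$ therefore has $P_0$-mean 1 if $j\neq j'$, and at most $1+w$ if $j=j'$.

It follows that $m^{-1}\sum_jP^n_{\varsigma j}$ has chi-squared divergence at most $(e^{nw}-1)/m$ from $P_0^n$. If

$$
e^{nw}\le1+m/16,\tag{A10}
$$

each of the two mixtures is within total variation distance $1/8$ of $P_0^n$. The regret of a rule does not depend on $j$, and its regrets under $\varsigma=1$ and $\varsigma=-1$ sum to at least $w\kappa_T\kappa_C/4$. Hence every estimator has maximal expected regret at least

$$
\tfrac12\,(1-\tfrac14)\,w\kappa_T\kappa_C/4.\tag{A11}
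$$

In each case below we specify censoring models. Any remaining places among the $K$ models are filled by the singleton containing the survival curve of $P_0$.

*The term $n^{-1}\log K$.* For $K\ge2$, take $m=K-1$, $\kappa_T=\kappa_C=1/8$ and $w=\min\{64^{-\alpha},(\log K)/(16n)\}$. Let each of the $m$ censoring curves form its own model. One of them is correct, so (i) and (ii) hold. Since $K^{1/16}\le1+(K-1)/16$, (A10) holds, and (A11) is of order $\min(1,n^{-1}\log K)$.

*The entropy term.* For $0<t\le1$, take

$$
\kappa_T=1/8,\qquad\kappa_C=t/8,\qquad w=(t/64)^\alpha,\qquad m=\lceil16e^{nw}\rceil.\tag{A12}
$$

Then (A10) holds and (A11) is of order $t^{1+\alpha}$. Set $t=\min\{1,(B/n)^{1/(p+\alpha)}\}$, and put all $m$ censoring curves in one model. This model is correct and has diameter at most $t/8$. Moreover,

$$
\log m\le3+nt^\alpha\le4Bt^{-p}\le B(t/8)^{-p},
$$

so it has complexity $(B,p)$.

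*The misspecification term.* For $\beta>0$, use (A12) with $t=\min\{1,\beta^{1/(1+\alpha/r)}\}$. Let the censoring model contain only the curve of $P_0$. The errors of both curves of $P_0$ vanish off $I_0$. On $I_0$, the censoring error has variation at most $t$ and the survival error has variation at most 1. Conditions (i) and, for $K\ge2$, (ii) hold because $tw^{1/r}\le\beta$.

*The first term.* Let $g=1/2$ everywhere, and supply this censoring curve as a model. Put

$$
t=n^{-1/(p_0+\alpha)}/8,\qquad w=t^\alpha,\qquad\sigma=\lceil t^{-(1+\alpha)/(qd)}\rceil .
$$

Divide $I_0$ into $\sigma^d$ equal cubes. Within the $j$th, spread mass $w/\sigma^d$ uniformly on the concentric cube of half the side, and set $s=1/2+a\varsigma_jt$ there, with $\varsigma_j=\pm1$. On these smaller cubes, $f^*=\varsigma_jt/2$ and $\Gamma\ge1/(8\sigma)$. Assumptions 1 and 2 hold as before. Assumption 3 holds because, for $y>0$,

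$$
wt\,e^{-1/(64\sigma^2y)}+e^{-1/(4y)}\le c_{q,d}\,(wt\sigma^{qd}+1)\,y^{qd/2},\qquad wt\sigma^{qd}\le2^{qd}.
$$

Sample laws that differ in one sign have Kullback–Leibler divergence at most

$$
9nwt^2/\sigma^d\le9nt^{p_0+\alpha}\le9/64 .
$$

By Pinsker's inequality, their total variation distance is less than $1/2$. Under independent uniform signs, the two-point argument used for (A11) shows that each cube contributes at least $wt/(8\sigma^d)$ to the average regret. The total is at least $t^{1+\alpha}/8$, which is of order $n^{-(1+\alpha)/(p_0+\alpha)}$. ∎
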